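\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Convex Optimization over Degree Sequences\\ by Shrinking Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simple proof that a subgraph of a given graph which minimizes a sum of convex
functions of its vertex degrees can be found in polynomial time. We keep an interval of
allowed degrees at each vertex, and repeatedly discard the steepest endpoint unless it is
forced. One exchange along an alternating trail shows that an optimal subgraph always
survives. The proof uses no weighted matching, no duality and no local optimality criterion.
Its only outside ingredient is the unweighted perfect matching algorithm, which solves a
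special case of the problem.
\end{abstract}

\section{Introduction}

Let $H=([n],E)$ be a simple graph with $m$ edges, where $[n]:=\{1,\dots,n\}$. All subgraphs
$G\subseteq H$ have vertex set $[n]$. We write $d_i(G)$ for the degree of $i$ in $G$, and
$d(G):=(d_1(G),\dots,d_n(G))$ for the {\em degree sequence} of $G$. Deza and Onn \cite{DO}
studied the following problem.

\vskip.2cm\noindent{\bf Optimization over Degree Sequences.}
The input is a graph $H$ and a function $f_i:\{0,\dots,d_i(H)\}\to\mathbb{Z}$ at each vertex $i$.
The task is to find an {\em optimal} subgraph, namely, a $G\subseteq H$ for which
$f(G):=\sum_{i=1}^n f_i(d_i(G))$ is smallest.

\vskip.2cm
Call $f_i$ {\em convex} if $f_i(k+1)-f_i(k)$ is nondecreasing in $k$. The problem is NP-hard in
general, and the main result of \cite{DO}, Theorem 1.2 there, is that it is tractable for
convex functions. We give a new proof of this result, in the following form.

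\begin{theorem}\label{convex}
For every graph $H$ and all convex $f_1,\dots,f_n$, an optimal subgraph can be found in polynomial
time, using at most $2m+1$ unweighted perfect matching computations.
\end{theorem}

The one result we use without proof is that of Edmonds \cite{Edm1}: {\em there is a polynomial
time algorithm which finds a perfect matching in a given graph or reports that there is none}.
Every proof of the theorem has to cite or reprove this, since for $f_i(x):=(x-1)^2$ the subgraphs
of value zero are exactly the perfect matchings.

We apply it to the factor problem of \cite{Lov}. Given nonempty intervals
$B_i=\{l_i,\dots,u_i\}\subseteq\{0,\dots,d_i(H)\}$, a {\em $B$-factor} is a subgraph $G\subseteq H$
with $d_i(G)\in B_i$ for all $i$. The next statement is classical. For completeness we include its
proof, a standard variant of Tutte's construction \cite{Tut}.

\begin{proposition}\label{factor}
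One perfect matching computation, in a graph with at most $4m$ vertices, finds a $B$-factor
or shows that there is none.
\end{proposition}

Theorem \ref{convex} has several earlier proofs. Apollonio and Seb\H{o} \cite{AS} solved the
problem even with a prescribed number of edges, and Berger and Hochst\"attler \cite{BH} simplified
its reduction to weighted factors. Deza and Onn \cite{DO} reduce it to minimum cost perfect matching.
The simplest proof we know of is that of Meunier and Onn \cite[Section 6]{MO}, which reduces it
to the minimum cost factor problem. These reductions are short because they leave the optimization
to weighted nonbipartite matching. Written out from \cite{Edm1}, the proof in \cite{MO} has three
layers: an encoding of the $f_i$ by edge costs, a reduction of factors to matchings, and a weighted
matching algorithm, such as the primal-dual method of \cite{Edm2} with its dual variables on odd
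sets. We keep the middle layer, without costs, and replace the other two by the half-page argument
of Section \ref{cf}.

A different route goes through {\em jump systems} \cite{BC}, of which the degree sequences of
subgraphs are an example. Ando, Fujishige and Naitoh \cite{AFN} minimize a separable convex function
over a jump system by greedy local search. Together with \cite{Tut}, this already solves our problem
by unweighted matching, in $O(m)$ rounds which examine $O(n^2)$ neighboring sequences each. Its
analysis needs a local optimality criterion, a monotonicity theorem for successive moves, and an
iteration bound derived from that theorem; see \cite[Section 2.1]{Min} for a summary.
Our proof needs none of the three.

We borrow the following ideas. The alternating trail exchange is the standard reason why degree
sequences form a jump system \cite{BC}. Shrinking a box around a minimizer is the domain reduction
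method, which Shioura and Tanaka \cite{ST} applied to jump systems with cuts computed from the
neighborhood of a feasible point. When all intervals have two elements, our rule becomes the greedy
algorithm for delta-matroids \cite{Bou,CK}. What we have not seen elsewhere is the rule of
cutting off the steepest endpoint of the box. It requires no current solution, and it is what lets
a single exchange prove correctness. It would be interesting to have an equally simple rule when
the number of edges is prescribed.

\vskip.2cm
Section \ref{fm} contains the proof of Proposition \ref{factor}. Section \ref{cf} contains the
proof of Theorem \ref{convex}, followed by an example.

\section{Factors and perfect matching}\label{fm}

We first recall how to find a factor. The functions $f_i$ play no role here.

\vskip.2cm\noindent{\bf Proposition \ref{factor}}
{\it One perfect matching computation, in a graph with at most $4m$ vertices, finds a $B$-factor
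or shows that there is none.}

\begin{proof}
Build a graph $L$ as follows. For each $e=\{i,j\}\in E$ take two adjacent vertices $w_i^e,w_j^e$.
For each $i\in[n]$ take vertices $x_i^1,\dots,x_i^{u_i}$, each adjacent to all $w_i^e$ with $i\in e$.
Let $Q$ consist of all the $x_i^k$ with $k>l_i$, together with one new vertex if $\sum_i u_i$ is odd,
and make $Q$ a clique. The number of vertices of $L$ is even and at most $4m$.

Given a perfect matching of $L$, let $G$ consist of the edges $e=\{i,j\}$ for which $w_i^e$ is not
matched to $w_j^e$. Then $d_i(G)$ counts the vertices $x_i^k$ which are matched to some $w_i^e$.
These include $x_i^1,\dots,x_i^{l_i}$, so $l_i\leq d_i(G)\leq u_i$.

Conversely, given a $B$-factor $G$, match $w_i^e$ to $w_j^e$ for each $e=\{i,j\}$ not in $G$,
and for each $i$ match the remaining $w_i^e$ to $x_i^1,\dots,x_i^{d_i(G)}$. The vertices left over
lie in the clique $Q$ and are even in number, so they can be matched among themselves.
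\end{proof}

\section{Convex functions}\label{cf}

We now show that finding factors is enough for optimizing.

\vskip.2cm\noindent{\bf Theorem \ref{convex}}
{\it For every graph $H$ and all convex $f_1,\dots,f_n$, an optimal subgraph can be found in polynomial
time, using at most $2m+1$ unweighted perfect matching computations.}

\begin{proof}
Start with $B_i:=\{0,\dots,d_i(H)\}$ for all $i$. A {\em step} at $i$ is a move $a\to b$ with
$a,b\in B_i$ and $|a-b|=1$, and its {\em gain} is $f_i(a)-f_i(b)$. By convexity, the gain of an
upward step at $i$ is largest when $a=\min B_i$, and that of a downward step is largest when
$a=\max B_i$. So, as long as some interval has more than one element, we can apply the following rule.
\begin{quote}
Among all steps at all vertices, choose one of largest gain, say $a\to b$ at $i$, with $a$ an
endpoint of $B_i$. If some $B$-factor $G'$ has $d_i(G')\neq a$, delete $a$ from $B_i$.
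Otherwise set $B_i:=\{a\}$.
\end{quote}
Since $B_i\setminus\{a\}$ is an interval, the test takes one application of Proposition \ref{factor}.
Each round decreases $\sum_i(|B_i|-1)$, which is initially $2m$, so after at most $2m$ rounds
all intervals are singletons. We claim that {\em at all times some optimal subgraph is a $B$-factor}.
This proves the theorem: at the end all $B$-factors have the same degree sequence, so all are
optimal, and one more application of Proposition \ref{factor} finds one.

The claim holds at the start. Consider a round, let $\Delta$ be the gain of the chosen step, and
let $G$ be an optimal subgraph which is a $B$-factor before the update. Then $G$ remains one unless
$d_i(G)=a$ and $a$ is deleted. In that case we have a $B$-factor $G'$ with $d_i(G')\neq a$, and we
use it to replace $G$.

Color the edges of $G$ not in $G'$ red, and those of $G'$ not in $G$ blue. At each vertex $v$ form
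as many disjoint red-blue pairs of incident edges as possible. This leaves $|d_v(G)-d_v(G')|$ edges
unpaired at $v$, all red if $d_v(G)>d_v(G')$ and all blue if $d_v(G)<d_v(G')$. The pairs link the
colored edges into edge-disjoint alternating trails. Take a trail which starts at $i$ with an edge
unpaired at $i$. It ends at some vertex $j$ with an edge unpaired at $j$. Obtain $G''$ from $G$ by
removing the red edges of this trail and adding its blue edges.

The two edges of a pair cancel at their vertex. So $d(G'')$ arises from $d(G)$ by moving
coordinate $i$ one unit toward $d_i(G')$, and then coordinate $j$ one unit toward $d_j(G')$.
(If $j=i$ then $|d_i(G)-d_i(G')|\geq2$ and both moves have the same direction.) Each interval $B_v$
contains $d_v(G)$ and $d_v(G')$, so both moves are steps, and $G''$ is a $B$-factor with
$d_i(G'')\neq a$. The first step leaves the endpoint $a$, so it is $a\to b$ and gains $\Delta$.
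The second gains at least $-\Delta$, because its reverse is also a step and gains at most $\Delta$.
Hence
$$f(G'')\ \leq\ f(G)-\Delta+\Delta\ =\ f(G)\ .$$
Thus $G''$ is optimal and survives the deletion of $a$, which proves the claim.
\end{proof}

The algorithm uses the functions only to compare gains. It is therefore strongly polynomial,
and it applies unchanged to real valued functions whose gains can be compared.

\begin{example}
Let $H=K_3$ and $f_i(x):=i\,(x-1)^2$ for $i=1,2,3$, so all intervals start as $\{0,1,2\}$.
The first two rounds, with $\Delta=3$, delete $0$ and $2$ from $B_3$. The next two, with $\Delta=2$,
delete $0$ and $2$ from $B_2$. Now both endpoints of $B_1$ give gain $1$, and suppose we choose $a=0$.
The path $G'$ with edges $\{1,2\},\{1,3\}$ is a $B$-factor, so $0$ is deleted. This excludes the
optimal subgraph $G$ whose only edge is $\{2,3\}$. The trail in the proof is $1,2,3,1$, with
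$j=i=1$, and it replaces $G$ by $G''=G'$. The last round tries to delete $2$ from $B_1=\{1,2\}$.
No subgraph has degrees $(1,1,1)$, so it sets $B_1:=\{2\}$. The output is $G'$, with optimal value $1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AFN} Ando, K., Fujishige, S., Naitoh, T.:
A greedy algorithm for minimizing a separable convex function over a finite jump system.
Journal of the Operations Research Society of Japan 38:362--375 (1995)

\bibitem{AS} Apollonio, N., Seb\H{o}, A.:
Minconvex factors of prescribed size in graphs.
SIAM Journal on Discrete Mathematics 23:1297--1310 (2009)

\bibitem{BH} Berger, A., Hochst\"attler, W.:
Minconvex graph factors of prescribed size and a simpler reduction to weighted $f$-factors.
Electronic Notes in Discrete Mathematics 28:69--76 (2007)

\bibitem{Bou} Bouchet, A.:
Greedy algorithm and symmetric matroids.
Mathematical Programming 38:147--159 (1987)

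\bibitem{BC} Bouchet, A., Cunningham, W.H.:
Delta-matroids, jump systems, and bisubmodular polyhedra.
SIAM Journal on Discrete Mathematics 8:17--32 (1995)

\bibitem{CK} Chandrasekaran, R., Kabadi, S.N.:
Pseudomatroids.
Discrete Mathematics 71:205--217 (1988)

\bibitem{DO} Deza, G., Onn, S.:
Optimization over degree sequences of graphs.
Discrete Applied Mathematics 296:2--8 (2021), arXiv:1908.09278

\bibitem{Edm1} Edmonds, J.:
Paths, trees, and flowers.
Canadian Journal of Mathematics 17:449--467 (1965)

\bibitem{Edm2} Edmonds, J.:
Maximum matching and a polyhedron with $0,1$-vertices.
Journal of Research of the National Bureau of Standards 69B:125--130 (1965)

\bibitem{Lov} Lov\'asz, L.:
Subgraphs with prescribed valencies.
Journal of Combinatorial Theory 8:391--416 (1970)

\bibitem{MO} Meunier, F., Onn, S.:
Quadratic degree sequence optimization and the critical roots of a graph.
arXiv:2608.05827 (2026)

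\bibitem{Min} Minamikawa, N.:
Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids.
arXiv:2206.10439 (2022)

\bibitem{ST} Shioura, A., Tanaka, K.:
Polynomial-time algorithms for linear and convex optimization on jump systems.
SIAM Journal on Discrete Mathematics 21:504--522 (2007)

\bibitem{Tut} Tutte, W.T.:
A short proof of the factor theorem for finite graphs.
Canadian Journal of Mathematics 6:347--352 (1954)

\end{thebibliography}

\end{document}
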